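\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\clip}{\mathsf{Clip}}
\newcommand{\snode}{\sigma_{\mathsf{node}}}
\newcommand{\Enoise}{\cE_{\mathsf{noise}}}
\newcommand{\tL}{\widetilde{\Lambda}}

\begin{document}
\title{Private Policy Optimization in Adversarial Linear MDPs\\ without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

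\begin{abstract}
Private reinforcement learning (RL) algorithms add noise to their statistics to protect users. We show that this noise can also simplify the regret analysis. He (2026) proved that a batched optimistic policy optimization algorithm is jointly differentially private and has $\tO(K^{3/4})$ regret over $K$ episodes of a linear Markov decision process (MDP) with adaptive adversarial linear rewards. We give a short, self-contained proof for the same algorithm and noise scales. Because the released statistics have Gaussian densities, a change of measure lets us treat the learner's estimates as fixed in advance. A scalar Hoeffding bound then replaces both the covering argument and self-normalized concentration. The same step lets us charge each batch to the bonus computed after it, so stale bonuses need no analysis. The resulting bound is slightly stronger than the original: its additive $H^2d^{5/2}K^{1/2}$ term disappears.
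\end{abstract}

\section{Introduction}

When an RL system serves a sequence of users, both the trajectories and the reward functions it observes are personal data. Joint differential privacy (JDP)~\cite{kearns,vietri} limits what everyone else can learn about one user's data. He~\cite{he} recently analyzed a JDP version of batched optimistic proximal policy optimization (PPO)~\cite{zhong} in linear MDPs with adaptive adversarial rewards. The main theorem of~\cite{he} states that the algorithm is $(\epsilon,\delta)$-JDP and that, with high probability, its regret is
\begin{equation}\label{eq:he}
\tO\Big(H^2d^{3/4}\sqrt{1+\tfrac{p}{d^2}}\,K^{3/4}+H^2d^{5/2}K^{1/2}
+\tfrac{H^{9/4}d^{5/8}K^{5/8}}{\sqrt\epsilon}+\tfrac{H^{9/4}d^{5/4}K^{1/2}}{\sqrt\epsilon}
+\tfrac{H^{3/2}LK^{1/2}}{d^{3/2}\epsilon}\Big).
\end{equation}
Here $H$ is the horizon, $d$ and $p$ are the dimensions of the transition and reward features, and $L$ bounds the reward coefficients.

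Two difficulties account for most of that proof. The first is that each regression uses a value function that depends on the regression data. He handles this by conditioning on the reward noise, covering classes of $Q$-functions, softmax policies and value functions, and applying a uniform self-normalized inequality, through several lemmas imported from~\cite{zhong}. The second is that estimates go stale during a batch. This leads to a separate reward-mismatch analysis and to a classification of batches by determinant growth. We ask:
\begin{center}
\emph{Can the privacy noise itself remove these two difficulties?}
\end{center}

It can. This paper makes two contributions.
\begin{enumerate}
\item We prove He's theorem from one elementary inequality (Lemma~\ref{lem:freeze}): the probability of any event is at most $(1+K)^N$ times its worst-case probability when $N$ of the released numbers are overwritten by constants. We need no function class, net, Lipschitz estimate, self-normalized bound or classification of batches. The only probabilistic results we import are Hoeffding's lemma and a tail bound for Gaussian matrices.

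\item The proof gives an explicit bound for every batch size (Theorem~\ref{thm:main}). After tuning, it yields~\eqref{eq:he} without the second term and with $(1+p/d^2)^{1/4}$ in place of $(1+p/d^2)^{1/2}$.
\end{enumerate}

\subsection{Related Work}

The algorithm, noise scales and sensitivity estimates are due to He~\cite{he}, whose proof is the only earlier one we know. It builds on Zhong and Zhang~\cite{zhong}, who extend the covering method of Jin et al.~\cite{jin} to softmax policies.

Lemma~\ref{lem:freeze} is an interactive form of a known principle of adaptive data analysis~\cite{dwork}, namely the maximal-leakage inequality of Esposito, Gastpar and Issa~\cite{esposito}. The integral in its proof is the one that Issa, Esposito and Gastpar~\cite{issa} compute for noisy iterative algorithms on a fixed sample. Our contribution is to apply the principle stage by stage in online RL, where the releases steer the collection of later data. Appendix~\ref{app:related} credits the remaining ingredients.

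\section{Preliminaries}

We work in the model of~\cite{he}. For a positive definite matrix $W$, write $\|v\|_W^2=v^\top Wv$.

\subsection{Linear MDPs with adversarial linear rewards}

The state set $\cS$ and action set $\cA$ have finite sizes $S$ and $A\ge2$. There are $K$ episodes of $H$ stages, all starting at the same state $x_1$. At stage $h$ of episode $k$, the learner draws $a_h^{(k)}$ from its current Markov policy at $x_h^{(k)}$. Given the entire past, $x_{h+1}^{(k)}$ then has law $P_h(\cdot\mid x_h^{(k)},a_h^{(k)})$. Write $P_hV(x,a)=\sum_{x'}P_h(x'\mid x,a)V(x')$.

\begin{definition}[Adversarial linear rewards]\label{def:rewards}
The rewards are $r_h^{(k)}(x,a)=\psi(x,a)^\top\theta_h^{(k)}\in[0,1]$, where $\psi:\cS\times\cA\to\R^p$ is known, $\|\psi(x,a)\|_2\le1$ and $\|\theta_h^{(k)}\|_2\le L$. The adversary picks the coefficients before episode $k$, as a function of the earlier public releases and an independent seed.
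\end{definition}

\textbf{Full-information feedback.} The whole of $r^{(k)}$ is shown to the learner when episode $k$ ends. We take $\theta_h^{(k)}$ to be the coefficient vector of minimum norm, which the learner can compute.

\textbf{Learning objective.} For $f_h:\cS\times\cA\to\R$, let $\E_\pi[f_h]$ be the mean of $f_h(x_h,a_h)$ over a fresh trajectory of the Markov policy $\pi$, with $\pi$ and $f_h$ held fixed. Put $J(\pi,r)=\sum_h\E_\pi[r_h]$. If the learner plays $\pi^{(k)}$ in episode $k$, then
\[
\reg(K)=\max_\pi\sum_{k=1}^K\big(J(\pi,r^{(k)})-J(\pi^{(k)},r^{(k)})\big).
\]
We denote a maximizer by $\pi^\star$.

\begin{definition}[Linear MDPs~\cite{jin}]\label{def:mdp}
The transitions are $P_h(x'\mid x,a)=\phi(x,a)^\top\mu_h(x')$, where $\phi:\cS\times\cA\to\R^d$ is known and $\|\phi(x,a)\|_2\le1$. The unknown $\mu_h$ satisfies $\|\sum_x\mu_h(x)f(x)\|_2\le\sqrt d$ for all $f:\cS\to[0,1]$.
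\end{definition}

We abbreviate $\phi_h^{(k)}=\phi(x_h^{(k)},a_h^{(k)})$.

\subsection{Differential privacy}

User $k$ holds a record $U_k$. It specifies her state response to each action history, and the rule that selects her rewards from the earlier public releases. Inputs $U=(U_1,\dots,U_K)$ and $U'$ are \emph{$i$-neighbors} if they differ only in record $i$. The output $\mathcal M_{-i}(U)$ comprises the public releases, the final policy, and the actions of all episodes other than $i$.

\begin{definition}[JDP]
The learner is $(\epsilon,\delta)$-JDP if
$\Pr(\mathcal M_{-i}(U)\in\cE)\le e^\epsilon\Pr(\mathcal M_{-i}(U')\in\cE)+\delta$
for every value of the adversary's seed, every $i$, all $i$-neighbors $U,U'$ and every event $\cE$.
\end{definition}

\section{Private Policy Optimization with Adversarial Rewards}

Algorithm~\ref{alg} is He's algorithm, indexed by batches. Given an integer $B\in[K]$, split the episodes into $M=\lceil K/B\rceil$ consecutive batches $I_1,\dots,I_M$ of length $B$. He assumes for convenience that $B$ divides $K$; we allow a shorter last batch. A superscript $m$ marks an object computed at the start of batch $m$. In particular,
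\[
\Lambda_h^m=\sum_{k\le(m-1)B}\phi_h^{(k)}\phi_h^{(k)\top},\qquad
\bar\theta_h^m=\frac1B\sum_{k\in I_{m-1}}\theta_h^{(k)},\qquad
\bar r_h^m=\psi^\top\bar\theta_h^m,
\]
where $I_0=\emptyset$.

\textbf{Private covariance matrices.} The algorithm uses the binary tree mechanism~\cite{chan}. A \emph{node} is a dyadic interval contained in $[K]$. Let $\ell=1+\log_2K$. An episode lies in at most $\ell$ nodes, and every prefix of $[K]$ has a fixed partition into at most $\ell$ nodes. When a node is complete, the learner releases, for each $h$, the sum of $\phi_h^{(k)}\phi_h^{(k)\top}$ over that node plus a symmetric noise matrix. The noise entries on and above the diagonal are independent $\cN(0,\snode^2)$. We treat all these node sums as public, which only strengthens our claims.

\begin{algorithm}[ht]
\caption{Private batched optimistic PPO~\cite{he}}\label{alg}
\begin{algorithmic}[1]
\FOR{$m=1,\dots,M$}
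\STATE Set $\pi_h^m(a\mid x)\propto\exp\big(\alpha\sum_{j<m}Q_h^j(x,a)\big)$ for all $h$, and $V_{H+1}^m=0$.
\FOR{$h=H,\dots,1$}
\STATE Let $\tL_h^m$ be $\lambda I$ plus the released stage-$h$ sums of the nodes partitioning $[(m-1)B]$.
\STATE Release $\widetilde u_h^m=\sum_{k\le(m-1)B}\phi_h^{(k)}V_{h+1}^m(x_{h+1}^{(k)})+\zeta_{u,h}^m$, with fresh $\zeta_{u,h}^m\sim\cN(0,\sigma_u^2I)$.
\STATE Release $\widetilde\theta_h^m=\bar\theta_h^m+\zeta_{\theta,h}^m$, with fresh $\zeta_{\theta,h}^m\sim\cN(0,\sigma_\theta^2I)$.
\STATE If $\tL_h^m\succ0$, set $\widetilde w_h^m=(\tL_h^m)^{-1}\widetilde u_h^m$ and $\Gamma_h^m=\beta\|\phi\|_{(\tL_h^m)^{-1}}$. Otherwise set both to $0$.
\STATE $Q_h^m=\clip_{[0,1]}(\psi^\top\widetilde\theta_h^m)+\clip_{[0,H-h]}(\phi^\top\widetilde w_h^m+\Gamma_h^m)$.
\STATE $V_h^m(x)=\sum_a\pi_h^m(a\mid x)Q_h^m(x,a)$.
\ENDFOR
\STATE Play $\pi^m$ throughout $I_m$, releasing the sums of each node once it is complete.
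\ENDFOR
\STATE Return $\pi^M$.
\end{algorithmic}
\end{algorithm}

Thus $\tL_h^m=\Lambda_h^m+\lambda I+E_h^m$, where $E_h^m$ is a sum of at most $\ell$ node noises. Whatever values are released, clipping keeps $Q_h^m$ and $V_h^m$ in $[0,H-h+1]$.

\textbf{Parameters.} With $\kappa=6\sqrt{2\log(3.75/\delta)}/\epsilon$, the noise scales of~\cite{he} are
\begin{equation}\label{eq:scales}
\snode=\kappa\sqrt{H\ell},\qquad \sigma_u=\kappa H\sqrt{MH},\qquad \sigma_\theta=\kappa L\sqrt H/B.
\end{equation}
Given a failure probability $\gamma$, define
\[
\iota=\log\frac{8dSAHK}{\gamma},\qquad N=2M(\ell d^2+d+p),\qquad D=N\log(1+K)+\iota,\qquad \eta=\sigma_\theta\sqrt{2\iota},
\]
and choose
\begin{equation}\label{eq:params}
\alpha=\frac1H\sqrt{\frac{B\log A}{K}},\qquad
\lambda=\kappa\sqrt{2H\iota}\,\big(2\ell\sqrt d+\sqrt M\big),\qquad
\beta=H\sqrt{2D+13\lambda d}.
\end{equation}

\begin{theorem}\label{thm:main}
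Assume Definitions~\ref{def:rewards} and~\ref{def:mdp}, and let $\epsilon,\delta,\gamma\in(0,1)$. For every $B\in[K]$, Algorithm~\ref{alg} with~\eqref{eq:scales} and~\eqref{eq:params} is $(\epsilon,\delta)$-JDP, and with probability at least $1-\gamma$,
\begin{equation}\label{eq:explicit}
\reg(K)\le5H^2\sqrt{BK\log A}+3H\beta\sqrt{dK\iota}+2HK\eta.
\end{equation}
For $B=\min\{K,\lceil\sqrt{d(d^2+p)K}\rceil\}$, with the same probability,
\begin{equation}\label{eq:main}
\reg(K)\le\tO\Big(H^2d^{3/4}\big(1+\tfrac{p}{d^2}\big)^{1/4}K^{3/4}
+\tfrac{H^{9/4}d^{5/8}K^{5/8}}{\sqrt\epsilon}+\tfrac{H^{9/4}d^{5/4}K^{1/2}}{\sqrt\epsilon}
+\tfrac{H^{3/2}LK^{1/2}}{d^{3/2}\epsilon}\Big),
\end{equation}
where $\tO$ hides logarithms of $K,H,d,S,A,1/\delta$ and $1/\gamma$. In particular, the regret satisfies~\eqref{eq:he}.
\end{theorem}

\section{Proof Sketch}

The complete proof is in Appendix~\ref{app:proof}. It starts from one observation: after division by its noise scale, each released number is, given the past, a unit-variance Gaussian with mean in $[-K,K]$.

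\textbf{Privacy analysis.} Along any fixed transcript, replacing one user moves the vector of all these means by at most $\sqrt{12}/\kappa$. One Chernoff bound on the log-likelihood ratio gives privacy.

\textbf{Regret analysis.} The Gaussian densities with means in $[-K,K]$ all lie below one function of integral at most $1+K$. We may therefore \emph{freeze} a released number, that is, overwrite it by a constant, at the cost of a factor $1+K$ in the failure probability. The estimates at stages $h$ and $h+1$ are functions of at most $N$ released numbers. So we may apply Hoeffding's inequality as if these estimates were deterministic, provided that we raise the confidence level from $\iota$ to $D$. We do so twice.

First, let $w$ be the true coefficient vector of $P_hV_{h+1}^m$. Freezing fixes the value function $V_{h+1}^m$, and it also fixes the error vector $\widetilde w_h^m-w$. The regression noise has to be controlled only in this one direction, so a scalar inequality gives optimism.

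Second, we bound the regret of batch $m-1$ using the estimates $Q^m$ computed at its end. These estimates use that batch's own average reward, and their covariance matrices contain that batch's features. The bonuses $\Gamma^m$ now depend on the trajectories at which they are evaluated, but freezing removes this dependence.

\begin{remark}[Differences from the original analysis]
The two proofs compare as follows.
\begin{center}\small
\begin{tabular}{@{}p{0.21\textwidth}p{0.43\textwidth}p{0.29\textwidth}@{}}
\toprule
Step & In~\cite{he}, using~\cite{zhong,chowdhury} & Here\\
\midrule
Reuse of data & Condition on reward noise, bound the weights, cover three function classes & Bound a Gaussian density (Lemma~\ref{lem:freeze})\\[2pt]
Regression error & Uniform self-normalized vector inequality & Scalar Hoeffding bound (Lemma~\ref{lem:optimism})\\[2pt]
Delayed rewards & Mismatch lemma with a further value-difference argument & The pointwise bound~\eqref{eq:drift}\\[2pt]
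Stale bonuses & Two kinds of batches, a determinant-ratio inequality, and an extra $H^2dB$ term & Do not arise (Lemma~\ref{lem:bonus})\\
\bottomrule
\end{tabular}
\end{center}
The last row accounts for the term removed from~\eqref{eq:he}. The better dependence on $p$ comes from taking $B$ at a balance point already identified in~\cite{he}.
\end{remark}

\section{Conclusion}

The Gaussian noise in He's algorithm bounds how strongly the estimates can depend on the data. Using this fact directly reduces the regret analysis to scalar martingale bounds and two telescoping sums. It recovers the full theorem and removes one of its lower-order terms.

\section{Open Problem}

Like the covering argument, our proof pays for every release on which the policy depends. Hence $\beta$ grows as $\sqrt M$, and balancing this against the policy error gives the exponent $3/4$.

\emph{Is there a choice of parameters for which Algorithm~\ref{alg} has regret $\tO(K^c)$ with $c<3/4$?}

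\appendix

\section{Detailed Related Work}\label{app:related}

\textbf{Adversarial and private MDPs.} Without privacy, other algorithms attain $\tO(\sqrt K)$ regret in adversarial linear MDPs whose rewards share the transition features, under full information~\cite{sherman,cassel} and under bandit feedback (see~\cite{levy} and its references). He and Zhou~\cite{hezhou} study JDP in stochastic MDPs with general function approximation. These results do not cover Algorithm~\ref{alg}.

\textbf{Data reuse.} Neel and Roth~\cite{neel} use the privacy guarantee of a bandit algorithm to justify inference on the data it collects. Our regret proof does not use the privacy guarantee; it counts noisy coordinates, which is closer to the description-length bounds of~\cite{dwork}. Some algorithms for linear MDPs round their parameters so that only finitely many value functions can occur~\cite{vial,zhang}. Here the noise that is already present serves a similar purpose.

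\textbf{Standard ingredients.} Identity~\eqref{eq:value} is the value difference lemma~\cite{cai}, and the statewise analysis of exponential weights goes back to~\cite{evendar}. Zhong and Zhang~\cite{zhong} already compare adjacent policies to control delayed rewards. We apply that shift to the whole estimate, bonus included, in the spirit of be-the-leader arguments~\cite{kalai}. Absorbing the noise term into the quadratic term, as in Lemma~\ref{lem:optimism}, is the usual least-squares argument; see~\cite{russo} for a sequential version. The determinant sum in Lemma~\ref{lem:bonus} appears in~\cite{hazan}. Lemma~\ref{lem:privacy} is He's privacy argument with its three budgets merged, and with Gaussian composition~\cite{bun} and the billboard argument~\cite{hsu} written out.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Note that $\kappa\ge1$, $\lambda\ge2$ and $\iota\ge\max\{1,\log(1+K)\}$.

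Hoeffding's lemma~\cite{hoeffding} gives $\E e^{sX}\le e^{s^2c^2/2}$ when $\E X=0$ and $|X|\le c$. The same holds for $X\sim\cN(0,c^2)$. Suppose that each term $X_j$ of an adapted sequence is conditionally of one of these two types, with predictable $c_j$. Markov's inequality for the supermartingale $\exp\sum_j(sX_j-s^2c_j^2/2)$ gives
\begin{equation}\label{eq:chernoff}
\Pr\Big(\sum_jX_j>\frac s2\sum_jc_j^2+\frac ts\Big)\le e^{-t}\qquad(s,t>0).
\end{equation}
If $\sum_jc_j^2\le\rho$ for a constant $\rho$, the choice $s=\sqrt{2t/\rho}$ makes the threshold at most $\sqrt{2\rho t}$.

The first step is deterministic. Define the Bellman error and the clipped bonus by
\[
e_h^m=Q_h^m-\bar r_h^m-P_hV_{h+1}^m,\qquad b_h^m=\min\{H,2\Gamma_h^m\}.
\]

\begin{lemma}[Regret decomposition]\label{lem:decomp}
In every run of the algorithm,
\[
\reg(K)\le5H^2\sqrt{BK\log A}+B\sum_{m=2}^M\sum_{h=1}^H\big(\E_{\pi^{m-1}}[e_h^m]-\E_{\pi^\star}[e_h^m]\big).
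\]
\end{lemma}

\begin{proof}
The last batch costs at most $BH$, and $\bar r^m$ is the average reward of batch $m-1$. Hence
\begin{equation}\label{eq:batches}
\reg(K)\le BH+B\sum_{m=2}^M\big(J(\pi^\star,\bar r^m)-J(\pi^{m-1},\bar r^m)\big).
\end{equation}
Let $G_h^m(x,a)=Q_h^m(x,a)-V_h^m(x)$. Substituting $\bar r_h^m=Q_h^m-P_hV_{h+1}^m-e_h^m$ and shifting the index of the $V$ terms gives, for every policy $\pi$,
\begin{equation}\label{eq:value}
J(\pi,\bar r^m)=V_1^m(x_1)+\sum_{h=1}^H\E_\pi[G_h^m-e_h^m].
\end{equation}

To bound the $G$ terms, fix a stage and a state and drop them from the notation. The update is $\pi^{m+1}\propto\pi^me^{\alpha G^m}$, which also defines $\pi^{M+1}$. Since $G^m$ has mean zero under $\pi^m$ and $|G^m|\le H$, the normalizer is at most $e^{\alpha^2H^2/2}$. So $\alpha G^m\le\log(\pi^{m+1}/\pi^m)+\alpha^2H^2/2$. Telescoping, with $\pi^{M+1}\le1$ and $\pi^2\ge e^{-\alpha H}/A$, gives
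\begin{equation}\label{eq:hedge}
\sum_{m=2}^MG^m(a)\le\frac{\log A}\alpha+H+\frac{(M-1)\alpha H^2}2\qquad\text{for every }a.
\end{equation}
Also, $0\le Q^{m-1}\le H$ implies $\pi^{m-1}\ge e^{-\alpha H}\pi^m\ge(1-\alpha H)\pi^m$. Since $Q^m\ge0$,
\begin{equation}\label{eq:drift}
\sum_a\pi^{m-1}(a)G^m(a)\ge-\alpha HV^m\ge-\alpha H^2.
\end{equation}

Insert~\eqref{eq:value} into~\eqref{eq:batches}, and use~\eqref{eq:hedge} under $\pi^\star$ and~\eqref{eq:drift} under $\pi^{m-1}$. As $(M-1)B\le K$, the terms other than the Bellman errors total at most
\[
2BH^2+\frac{BH\log A}\alpha+\frac32\alpha H^3K=2BH^2+\frac52H^2\sqrt{BK\log A}.
\]
Finally, $2B\le\frac52\sqrt{BK\log A}$ because $B\le K$ and $A\ge2$.
\end{proof}

We next set up the change of measure. Divide each released number by its noise scale, keeping only the entries on and above the diagonal of a matrix. List the results in order of release as the \emph{transcript} $Z=(Z_j)$. A \emph{run} is the chronological list of the adversary's seed and all states, actions and transcript coordinates. The order of these entries is deterministic, and each is drawn from a kernel given the earlier ones. We use two properties of the algorithm.

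\begin{itemize}
\item[(P1)] \emph{Given any past, $Z_j\sim\cN(\nu_j,1)$ with $|\nu_j|\le K$.} Indeed, the noiseless entries of a node sum, a target vector and a reward average are at most $K$, $KH$ and $L$ in absolute value. Their noise scales are at least $1$, $H$ and $L/K$.

\item[(P2)] \emph{For each $h$, a fixed set $F_h$ of at most $N$ transcript coordinates determines $\widetilde w_h^m$, $\Gamma_h^m$ and $V_{h+1}^m$ for all $m$.} Indeed, the triples $(\tL_h^m,\widetilde u_h^m,\widetilde\theta_h^m)_{m\le M}$ involve at most $M(\ell d^2+d+p)=N/2$ coordinates. By lines 2 and 7--9 of the algorithm, they determine $\widetilde w_h^m,\Gamma_h^m,Q_h^m,\pi_h^m$ and $V_h^m$ for all $m$. Take these coordinates for stage $h$ and, if $h<H$, for stage $h+1$.
\end{itemize}

For $z\in\R^{F_h}$, let $\Pr_z$ be the law of the run in which $Z_j$ is set to $z_j$ for each $j\in F_h$ and every other kernel is unchanged. This differs from conditioning on the releases: under $\Pr_z$, actions still follow the current policy and next states still follow the transition kernels, given the past. The objects in (P2), however, are deterministic.

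\begin{lemma}[Freezing the releases]\label{lem:freeze}
For each $h$ and every measurable set $\cE$ of runs,
\[
\Pr(\cE)\le(1+K)^N\sup_z{\Pr}_z(\cE).
\]
In particular, if $\Pr_z(\cE)\le e^{-D}$ for all $z$, then $\Pr(\cE)\le e^{-\iota}$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard normal density and $g(y)=\max_{|\nu|\le K}\varphi(y-\nu)$. The function $g$ is constant on $[-K,K]$ and has half of a Gaussian density on either side, so $\int g=1+2K/\sqrt{2\pi}\le1+K$. Write $\Pr(\cE)$ as an iterated integral over the entries of the run. For $j\in F_h$, bound the density $\varphi(z_j-\nu_j)$ by $g(z_j)$, using (P1). This bound does not depend on the past, so Tonelli's theorem moves these integrals to the outside. What remains inside is $\Pr_z(\cE)$:
\[
\Pr(\cE)\le\int{\Pr}_z(\cE)\prod_{j\in F_h}g(z_j)\,dz\le(1+K)^N\sup_z{\Pr}_z(\cE).\qedhere
\]
\end{proof}

Let $\Enoise$ be the event that, for all $m$ and $h$,
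\[
\|E_h^m\|_{\mathsf{op}}\le\lambda/2,\qquad
\|\zeta_{u,h}^m\|_2\le\lambda H\sqrt d,\qquad
\max_{x,a}|\psi(x,a)^\top\zeta_{\theta,h}^m|\le\eta.
\]
Lemma~\ref{lem:noise} bounds its failure probability. On this event,
\begin{equation}\label{eq:order}
\tL_h^m\succeq\Lambda_h^m+\tfrac\lambda2I\succeq\Lambda_h^m+I.
\end{equation}

\begin{lemma}[Optimism]\label{lem:optimism}
Fix $m$ and $h$. Outside an event of probability at most $e^{-\iota}$, the event $\Enoise$ implies $-\eta\le e_h^m\le b_h^m+\eta$ on $\cS\times\cA$.
\end{lemma}

\begin{proof}
Drop the indices $m,h$, and write $V=V_{h+1}^m$ and $\phi_k=\phi_h^{(k)}$. Sums over $k$ run up to $(m-1)B$. The vector $w=\sum_x\mu_h(x)V(x)$ satisfies $P_hV=\phi^\top w$ and $\|w\|_2\le H\sqrt d$. Put
\[
v=\widetilde w-w,\qquad \xi_k=V(x_{h+1}^{(k)})-\phi_k^\top w.
\]
Under $\Pr_z$, both $V$ and $v$ are deterministic by (P2). Given the run up to and including $a_h^{(k)}$, the variable $(v^\top\phi_k)\xi_k$ is then centered and bounded in absolute value by $H|v^\top\phi_k|$. By~\eqref{eq:chernoff} with $s=H^{-2}$ and $t=D$, the inequality
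\begin{equation}\label{eq:basic}
\sum_k(v^\top\phi_k)\xi_k\le\tfrac12v^\top\Lambda v+H^2D
\end{equation}
fails with $\Pr_z$-probability at most $e^{-D}$. By Lemma~\ref{lem:freeze}, it fails with true probability at most $e^{-\iota}$.

Now take a true run in which~\eqref{eq:basic} and $\Enoise$ hold. The equation $\tL\widetilde w=\widetilde u$ reads
\[
\tL v=\sum_k\phi_k\xi_k+y,\qquad\text{where } y=\zeta_u-(\lambda I+E)w\text{ and }\|y\|_2\le\tfrac52\lambda H\sqrt d.
\]
Multiply by $v^\top$, and use $v^\top y\le\frac\lambda4\|v\|_2^2+\frac1\lambda\|y\|_2^2$ and~\eqref{eq:order}:
\[
\|v\|_{\tL}^2\le\tfrac12v^\top\big(\Lambda+\tfrac\lambda2I\big)v+H^2D+\tfrac{25}4\lambda H^2d\le\tfrac12\|v\|_{\tL}^2+\tfrac12\beta^2.
\]
So $\|v\|_{\tL}\le\beta$, and Cauchy--Schwarz gives $|\phi^\top v|\le\Gamma$. That is, $P_hV\le\phi^\top\widetilde w+\Gamma\le P_hV+2\Gamma$. Since $P_hV\in[0,H-h]$, the clipped transition estimate lies in $[P_hV,P_hV+b]$. Since $\bar r\in[0,1]$, the clipped reward estimate is within $\eta$ of $\bar r$. Adding the two proves the claim.
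\end{proof}

\begin{lemma}[Sum of bonuses]\label{lem:bonus}
Fix $h$. Outside an event of probability at most $e^{-\iota}$, the event $\Enoise$ implies
\[
B\sum_{m=2}^M\E_{\pi^{m-1}}[b_h^m]\le3\beta\sqrt{dK\iota}.
\]
\end{lemma}

\begin{proof}
Under $\Pr_z$, every $b_h^m$ is a deterministic function with values in $[0,H]$. For $k\in I_{m-1}$, the mean of $b_h^m(x_h^{(k)},a_h^{(k)})$ given the run before episode $k$ is therefore $\E_{\pi^{m-1}}[b_h^m]$. Apply~\eqref{eq:chernoff} with $\rho=KH^2$ and $t=D$, and then Lemma~\ref{lem:freeze}. With true probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:azuma}
B\sum_{m=2}^M\E_{\pi^{m-1}}[b_h^m]\le\sum_{m=2}^M\sum_{k\in I_{m-1}}b_h^m(x_h^{(k)},a_h^{(k)})+H\sqrt{2KD}.
\end{equation}

Let $\phi_k=\phi_h^{(k)}$ and $W_k=I+\sum_{j\le k}\phi_j\phi_j^\top$. For $k\in I_{m-1}$, the matrix $\Lambda_h^m$ already includes episode $k$, so~\eqref{eq:order} gives $\tL_h^m\succeq W_k$. Hence $b_h^m(x_h^{(k)},a_h^{(k)})\le2\beta\|\phi_k\|_{W_k^{-1}}$. By the determinant formula for a rank-one update,
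\[
\sum_{k=1}^K\|\phi_k\|_{W_k^{-1}}^2=\sum_{k=1}^K\Big(1-\frac{\det W_{k-1}}{\det W_k}\Big)\le\sum_{k=1}^K\log\frac{\det W_k}{\det W_{k-1}}\le d\log(1+K)\le d\iota.
\]
By Cauchy--Schwarz, the double sum in~\eqref{eq:azuma} is at most $2\beta\sqrt{dK\iota}$. The remaining term is at most $\beta\sqrt K$.
\end{proof}

It remains to check privacy and the size of the noise.

\begin{lemma}[Privacy guarantee]\label{lem:privacy}
With the scales~\eqref{eq:scales}, Algorithm~\ref{alg} is $(\epsilon,\delta)$-JDP.
\end{lemma}

\begin{proof}
Fix $i$-neighbors $U,U'$, the adversary's seed, and an independent action-sampling seed for each episode. The trajectory and rewards of episode $k$ are now functions of $U_k$ and the transcript before that episode. The means in (P1) thus become functions $\nu_j(z_{<j})$ under $U$ and $\nu_j'(z_{<j})$ under $U'$. The transcript has density $\prod_j\varphi(z_j-\nu_j)$ or $\prod_j\varphi(z_j-\nu_j')$, respectively.

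Along a common transcript, the two inputs give the same policies and value functions, and the same data in every episode except $i$. Episode $i$ changes at most $H\ell$ node sums, each by at most $2$ in Frobenius norm. It changes at most $MH$ target vectors by at most $2H$ each, and at most $H$ reward averages by at most $2L/B$ each, in Euclidean norm. So $\Delta_j=\nu_j-\nu_j'$ always satisfies
\[
\sum_j\Delta_j^2\le\frac{4H\ell}{\snode^2}+\frac{4MH^3}{\sigma_u^2}+\frac{4HL^2}{B^2\sigma_\theta^2}=\frac{12}{\kappa^2}=\frac{\epsilon^2}{6\log(3.75/\delta)}=:\rho.
\]
The log-ratio of the two densities at $Z$ is $\sum_j\Delta_j(Z_j-\nu_j)+\frac12\sum_j\Delta_j^2$. By~\eqref{eq:chernoff}, with probability at least $1-\delta$ under $U$, it is at most
\[
\sqrt{2\rho\log(1/\delta)}+\rho/2\le\epsilon/\sqrt3+\epsilon/12<\epsilon.
\]
Hence $\Pr_U(Z\in T)\le e^\epsilon\Pr_{U'}(Z\in T)+\delta$ for every measurable $T$. The output $\mathcal M_{-i}$ is the same function of $Z$ under both inputs, so it satisfies the same inequality. Averaging over the action-sampling seeds finishes the proof.
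\end{proof}

\begin{lemma}[Noise bounds]\label{lem:noise}
$\Enoise$ fails with probability at most $MH(4d+2SA)e^{-\iota}$.
\end{lemma}

\begin{proof}
We use the following bound~\cite[Theorem~4.1]{tropp}. For fixed symmetric $n\times n$ matrices $C_j$ with $\|\sum_jC_j^2\|_{\mathsf{op}}\le\sigma^2$, and independent standard normal variables $g_j$,
\[
\Pr\Big(\Big\|\sum_jg_jC_j\Big\|_{\mathsf{op}}>\sigma\sqrt{2\iota}\Big)\le2ne^{-\iota}.
\]
Fix $m,h$. The noise of one node is such a series with $\sum_jC_j^2=d\snode^2I$. So $\|E_h^m\|_{\mathsf{op}}\le\snode\sqrt{2d\ell\iota}\le\lambda/2$, except with probability $2de^{-\iota}$. The case $n=1$, applied to each coordinate, gives $\|\zeta_{u,h}^m\|_2\le\sigma_u\sqrt{2d\iota}\le\lambda H\sqrt d$, except with probability $2de^{-\iota}$. Applied to each $\psi(x,a)^\top\zeta_{\theta,h}^m$, it gives the third condition, except with probability $2SAe^{-\iota}$. Sum over $m$ and $h$.
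\end{proof}

\begin{proof}[Remaining proof of Theorem~\ref{thm:main}]
Privacy is Lemma~\ref{lem:privacy}. Over all $m$ and $h$, the exceptional events of Lemmas~\ref{lem:optimism}, \ref{lem:bonus} and~\ref{lem:noise} have total probability at most $MH(2+4d+2SA)e^{-\iota}\le\gamma$. Outside them,
\[
B\sum_{m=2}^M\sum_{h=1}^H\big(\E_{\pi^{m-1}}[e_h^m]-\E_{\pi^\star}[e_h^m]\big)
\le B\sum_{m=2}^M\sum_{h=1}^H\big(\E_{\pi^{m-1}}[b_h^m]+2\eta\big)
\le3H\beta\sqrt{dK\iota}+2HK\eta.
\]
Together with Lemma~\ref{lem:decomp}, this proves~\eqref{eq:explicit}.

To obtain~\eqref{eq:main}, let $q=d(d^2+p)$, so that its first term is $H^2q^{1/4}K^{3/4}$. If $K<q$, this term exceeds the trivial bound $HK$. Otherwise $\sqrt{qK}\le B\le2\sqrt{qK}$. Since $M\le2K/B$, we have $D=\tO((d^2+p)K/B)$ and $\lambda=\tO\big(\sqrt H(\sqrt d+\sqrt{K/B})/\epsilon\big)$. Thus~\eqref{eq:explicit} becomes
\[
\reg(K)\le\tO\bigg(H^2\sqrt{BK}+H^2K\sqrt{\frac qB}
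+\frac{H^{9/4}d\sqrt K}{\sqrt\epsilon}\Big(\Big(\frac KB\Big)^{1/4}+d^{1/4}\Big)
+\frac{H^{3/2}L}{\epsilon}\cdot\frac KB\bigg).
\]
The first two terms are $\mathcal O(H^2q^{1/4}K^{3/4})$. Substituting $K/B\le\sqrt{K/d^3}$ in the others gives~\eqref{eq:main}.
\end{proof}

\end{document}
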